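# Exact Relative Accuracy of the Oja–Sanger and Xu Algorithms for Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Oja–Sanger rule and Xu's rule are classical online algorithms for principal component analysis (PCA), each with a deflation weight γ ≥ 1. Chatterjee, Roychowdhury and Chong concluded that Xu's rule has the smaller asymptotic mean square error (AMSE) for the minor eigenvectors whenever γ > 1. We show that the true threshold is γ = 2. For a family of algorithms containing both rules, we prove convergence from a random start and a finite-sample error formula with the exact leading constant. This needs only eight moments of the observed matrices and, for a fixed number of components, polynomially many samples. Under an explicit condition on the gains, the cheaper Oja–Sanger rule is strictly better for γ < 2, and Xu's rule is strictly better for γ > 2. At γ = 2 the leading terms coincide. For Gaussian data we compute the second-order difference and prove that it always favors Xu's rule.**

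***Index Terms*— Global convergence, mean square error, online PCA, stochastic approximation.**

## I. Introduction

We ask which of two standard PCA algorithms is more accurate. Both observe symmetric random matrices $A_k\in\mathbb R^{d\times d}$ with mean $A$. Both update a matrix $W_k\in\mathbb R^{d\times p}$ whose columns estimate the $p$ leading eigenvectors of $A$. The rule of Oja and Sanger [2]–[4] is

$$W_{k+1}=W_k+\eta_k\big(A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]\big),\tag{1}$$

and the rule of Xu [5], which costs about twice as much, is

$$W_{k+1}=W_k+\eta_k\big(2A_kW_k-W_k\mathrm{UT}_\gamma[W_k^TA_kW_k]-A_kW_k\mathrm{UT}_\gamma[W_k^TW_k]\big).\tag{2}$$

The operator $\mathrm{UT}_\gamma$ keeps the diagonal, scales the strict upper triangle by $\gamma\ge1$, and deletes the rest. The eigenvectors after the first are called minor.

Chatterjee, Roychowdhury and Chong [1, Theorem 3] state that (2) has a smaller AMSE than (1) for the minor eigenvectors whenever $\gamma>1$. Their linearization [1, (12)] treats the earlier columns as exact. The errors of those columns are, however, of the same order as the error under study, and including them changes the answer.

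The closest other work is by Delmas and Alberge [6], who found limiting covariances for several neural PCA rules with a small constant gain and Gaussian data. These rules include (1) with $\gamma=1,2$, and the corresponding cases of formula (7) below should be credited to them. Chou and Wang [7] proved a global finite-sample bound for (1) with $p=1$. For Oja's iteration with explicit orthonormalization, near-optimal rates and methods of inference are available [8]–[11]. That iteration is a normalized product of random matrices, a structure that (2) lacks. We know of no earlier global finite-sample theorem for (2).

In summary, we obtain the following:

1. convergence of both rules from a random start, for every $\gamma\ge1$, with no assumption that the noise excites unstable directions;
2. their exact AMSE's for general data, with a finite-sample remainder;
3. the sharp threshold $\gamma=2$, together with rules that cost the same as (2) and beat both algorithms for $\gamma>2$;
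4. the second-order term that decides the comparison at $\gamma=2$.

Section II gives the setting and the convergence theorem. Section III compares the errors. Section IV proves the convergence theorem, and Section V concludes.

## II. Background and Definitions

For real $m\ge1$, put $\mu=m-1$ and consider $W_{k+1}=W_k+\eta_kH^m(W_k,A_k)$, where

$$H^m(W,B)=BW-W\mathrm{UT}_\gamma[W^TBW]-\mu BW\mathrm{UT}_\gamma[W^TW-I].\tag{3}$$

Algorithms (1) and (2) are the cases $m=1$ and $m=2$. In terms of the columns $w_i$ of $W$,

$$H^m_i(W,B)=(Q_iB+\mu BQ_i)w_i,\qquad Q_i=I-w_iw_i^T-\gamma\sum_{j<i}w_jw_j^T.\tag{4}$$

Fix a finite set $\mathcal M\supseteq\{1,2\}$ of values of $m$, and run these algorithms on the same data. Let $\mathcal F_k=\sigma(W_0,A_0,\dots,A_{k-1})$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_r$ for the $L^r$ norm.

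*Assumption (A1):* The eigenvalues of $A$ satisfy $\lambda_1>\dots>\lambda_p>\lambda_{p+1}\ge\dots\ge\lambda_d>0$.

Let $\phi_l$ be corresponding orthonormal eigenvectors, and let $\Phi_p=[\phi_1\cdots\phi_p]$. Put $g_{il}=|\lambda_i-\lambda_l|$ and $g_*=\min_{i\le p}(\lambda_i-\lambda_{i+1})$, with $\lambda_{d+1}=0$.

*Assumption (A2):* $E[A_k\mid\mathcal F_k]=A$ and $E[\|A_k\|^8\mid\mathcal F_k]\le1$. For $l\ne i$, the quantity $\sigma_{il}^2=E[(\phi_l^TA_k\phi_i)^2\mid\mathcal F_k]$ is a constant.

The bound 1 is a normalization, obtained by scaling the data and the gains inversely. Thus (A2) covers every i.i.d. stream with eight moments. By *Gaussian data* we mean $A_k=x_kx_k^T$ with i.i.d. $x_k\sim N(0,A)$. In that case $\sigma_{il}^2=\lambda_i\lambda_l$.

*Assumption (A3):* The gains are positive and deterministic, and $\varepsilon=\sum_k\eta_k^2<\infty$. The sequence $h_k=\eta_{k+1}^{-1}-\eta_k^{-1}$ is nonincreasing, with limit $h\ge0$ and with $h_0<2g_*$.

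The gains $\eta_k=\delta(k+k_0)^{-\alpha}$ satisfy (A3) in two cases. If $1/2<\alpha<1$ and $k_0$ is large, then $h=0$. If $\alpha=1$ and $\delta g_*>1/2$, then $h=1/\delta$. We call $t_k=\sum_{l<k}\eta_l$ the *time* of step $k$. By (A3), $t_k\to\infty$.

*Assumption (A4):* The columns of $W_0$ are uniform in the unit ball, independent of each other and of the data.

Fix any $L\ge\max\{2,\ d,\ 1/\lambda_d,\ 2/(2g_*-h_0)\}$, and put $\Delta=1/L$. Then

$$\lambda_1\le1,\qquad\lambda_d\ge\Delta,\qquad g_*\ge h_0/2+\Delta.$$

The letter $C$ denotes a number $L^c$, where $c$ depends only on $p,\gamma,\mathcal M$ and may change between occurrences. Outside Section III-B, the constants in $O(\cdot)$ have this form.

A large early observation can throw these cubic recursions far from the solution. As is usual for algorithms with several targets [13], we therefore condition on convergence. Let $\rho=1/C$ be the radius fixed in Section III-A. Given $K$, let $\mathcal E_k$ be the event that, for every $m\in\mathcal M$ and $i\le p$, column $i$ stays within $\rho$ of one of the two points $\pm\phi_i$ throughout steps $K,\dots,k$. Put $\mathcal E=\bigcap_{k\ge K}\mathcal E_k$.

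**Theorem 1:** *Assume (A1)–(A4). There is a constant $C_0$ of the above form such that, if $\varepsilon\le1/(2C_0)$ and $t_K\ge C_0\log(1/\eta_0)$, then*

$$P(\mathcal E)\ge1-C_0\varepsilon.$$

*Almost surely on $\mathcal E$, column $i$ of each algorithm converges to $\phi_i$ or $-\phi_i$.*

*Proof:* Section IV proves the probability bound, without using Section III. Convergence on $\mathcal E$ follows from (12) below. □

We assume the hypotheses of Theorem 1 from now on, enlarging $C_0$ when needed. The recursion commutes with changes of sign of the columns. We may therefore flip signs at step $K$, so that the target is $\Phi_p$. Write $e_k=W_k-\Phi_p$, with columns $e_k^i$, and define

$$\mathrm{MSE}^m_i(k)=E\big[|e_k^i|^2\mid\mathcal E\big].$$

The limits found below do not depend on $K$. As $K$ grows, the events $\mathcal E$ exhaust the event of convergence.

## III. Comparison of the Mean Squared Errors

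Put $U_{il}=\sigma_{il}^2/(2g_{il}-h)$, and for $j<i$ put $\kappa_{ij}=m\gamma\lambda_j-g_{ij}$. Define

$$V_i(m,\gamma)=\sum_{l\ne i}U_{il}+\sum_{j<i}\frac{U_{ij}}{2g_{ij}-h}\left[\frac{(\gamma-2)^2h^2}{2\kappa_{ij}-h}+\frac{2(\gamma-2)(g_{ij}-h)(\gamma g_{ij}-h)}{\kappa_{ij}+g_{ij}-h}\right].\tag{5}$$

*Outline of Approach and Summary of Results:* We linearize all columns together. The standard Lyapunov equation [12] then splits into blocks of size at most two. At $\gamma=2$, we subtract two runs driven by the same data and compute the correlation between their difference and the error.

**Theorem 2:** *For $m\in\mathcal M$, $i\le p$, and all $k\ge n$ with $t_n\ge Ct_K$,*

$$\left|\frac{\mathrm{MSE}_i^m(k)}{\eta_k}-V_i(m,\gamma)\right|\le C\left(\sqrt{\eta_n}+h_n-h+e^{-(t_k-t_n)/C}\right).\tag{6}$$

In the normalization of [1], the AMSE is therefore $\delta V_i$. The bound is effective. For example, with $\eta_k=(k+k_0)^{-2/3}$, both the failure probability and the right side of (6) fall below any $\epsilon>0$ with $k_0$ and $k$ polynomial in $d,1/\lambda_d,1/g_*,1/\epsilon$.

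For $h=0$, formula (5) reduces to

$$V_i(m,\gamma)=\sum_{l\ne i}\frac{\sigma_{il}^2}{2|\lambda_i-\lambda_l|}+\frac{\gamma-2}{2m}\sum_{j<i}\frac{\sigma_{ij}^2}{\lambda_j}.\tag{7}$$

**Theorem 3:** *Suppose that $2h\le g_*$ and that $\sigma_{ij}>0$ for some $j<i$. As a function of $m\ge1$, $V_i(m,\gamma)$ is strictly increasing if $1\le\gamma<2$, constant if $\gamma=2$, and strictly decreasing if $\gamma>2$.*

The condition $2h\le g_*$ holds for all $\alpha<1$, and for $\alpha=1$ when $\delta g_*\ge2$.

**Theorem 4:** *Suppose that the data are Gaussian, $d\ge2$, $2h\le g_*$ and $\gamma=2$. For every $i\le p$,*

$$\lim_{k\to\infty}\frac{\mathrm{MSE}_i^1(k)-\mathrm{MSE}_i^2(k)}{\eta_k^2}=B_i\ \ge\ \frac3{64}(\operatorname{tr}A-\lambda_i)^2>0,$$

*where $B_i$ is given explicitly in (22).*

Theorems 2–4 immediately give the full comparison.

**Corollary 1:** *Let the data be Gaussian, $2h\le g_*$ and $2\le i\le p$. For all large $k$, algorithm (2) has strictly smaller $\mathrm{MSE}_i(k)$ than algorithm (1) if $\gamma\ge2$, and strictly larger if $1\le\gamma<2$.*

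For example, take Gaussian data with $d=p=2$, eigenvalues $4$ and $1$ before normalization, and $h=0$. At $\gamma=3/2$, $V_2$ equals $5/12$ for (1) and $13/24$ for (2), which reverses [1, Theorem 3]. At $\gamma=1$ the values are $1/6$ and $5/12$, while [1, (25), (33)] give zero for both.

The conditioning is not the cause of this disagreement. Section IV also proves the following statement, whose boundedness hypotheses are those asserted in [1, (A1), (P2)].

**Corollary 2:** *Let $\eta_k=\delta(k+k_0)^{-\alpha}$ with $1/2<\alpha<1$. Suppose that, almost surely, $\|A_k\|\le1$ and all columns of all iterates have norm at most $L$. Then the $i$th column $w_k^i$ satisfies, without conditioning,*

$$\eta_k^{-1}E\min_\pm|w_k^i\mp\phi_i|^2\to V_i(m,\gamma).$$

### A. Analysis of the Leading Term

We work in the eigenbasis of $A$. We often drop the index $k$ and mark step $k+1$ by a superscript $+$. The entry of $e$ in row $l$ and column $i$ is $e_{li}$.

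*Step 1: Joint linearization.* Let $-\Gamma$ be the derivative of $H^m(\cdot,A)$ at $\Phi_p$. On $\mathcal E_k$,

$$e^+=e+\eta\big(-\Gamma e+H^m(\Phi_p,A_k)+O(|e|^2)+r_k\big),\tag{8}$$

where $r_k$ has conditional mean zero and conditional $L^8$ norm $O(|e|)$. Put $\xi_{li}=\phi_l^TA_k\phi_i$. By (4), the $(l,i)$ entry of $-\Gamma e+H^m(\Phi_p,A_k)$ is

$$\begin{cases}-g_{il}e_{li}+\xi_{li},&l>i,\\ -2m\lambda_ie_{ii},&l=i,\\ g_{ij}e_{ji}-\gamma(\lambda_je_{ji}+\lambda_ie_{ij})-\mu\gamma\lambda_j(e_{ji}+e_{ij})+(1-\gamma)\xi_{ij},&l=j<i.\end{cases}$$

The terms in $e_{ij}$ are the ones omitted in [1].

For $j<i\le p$, use the coordinates $y=(e_{ij},\,e_{ij}+e_{ji})^T$. Their linearized drift and noise are $-Jy+v\xi_{ij}$, where

$$J=\begin{pmatrix}g&0\\cg&\kappa\end{pmatrix},\qquad v=\begin{pmatrix}1\\c\end{pmatrix},\qquad c=2-\gamma,\quad g=g_{ij},\quad\kappa=\kappa_{ij}.\tag{9}$$

Since $\kappa\ge\lambda_i\ge g_*$, all eigenvalues of $\Gamma$ are at least $g_*$. Define

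$$|e|_*^2=\sum_{l\ge i}e_{li}^2+\Big(\frac{\Delta}{2\gamma}\Big)^2\sum_{j<i}(e_{ij}+e_{ji})^2.$$

This norm is within a factor $C$ of $|e|$. Since $|cg|\le\gamma$, we have $\langle e,\Gamma e\rangle_*\ge(g_*-\Delta/4)|e|_*^2$. Fix $\rho=1/C$ so small that, whenever all columns of $e$ have norm at most $\rho$,

$$\langle e,H^m(\Phi_p+e,A)\rangle_*\le-(g_*-\Delta/2)|e|_*^2.\tag{10}$$

*Step 2: Moment bounds.* Let $Y$ and $Z$ take values in a Euclidean space, with $Y$ being $\mathcal F_k$-measurable and $E[Z\mid\mathcal F_k]=0$. For even $r$,

$$\|Y+Z\|_r^2\le\|Y\|_r^2+c_r\|Z\|_r^2.\tag{11}$$

To see this, expand $|Y+Z|^r$. The term linear in $Z$ has mean zero. The higher terms are at most a constant times $|Y|^{r-2}|Z|^2+|Z|^r$, and Hölder's inequality gives (11). Inequalities of this kind are applied to Oja's iteration in [9].

Use (11) with $r=8$ and the norm $|\cdot|_*$, taking $Y=(e+\eta H^m(W,A))1_{\mathcal E_k}$ and $Z=\eta H^m(W,A_k-A)1_{\mathcal E_k}$. By (10),

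$$\|e_{k+1}1_{\mathcal E_k}\|_8^2\le\big(1-(h_0+\Delta/2)\eta_k\big)\|e_k1_{\mathcal E_k}\|_8^2+C\eta_k^2.$$

Since $\eta_k/\eta_{k+1}=1+h_k\eta_k$, the ratio $f_k=\|e_k1_{\mathcal E_k}\|_8^2/\eta_k$ satisfies

$$f_{k+1}\le(1-\Delta\eta_k/2)f_k+C\eta_k.$$

Also $f_K\le C/\eta_K\le Ce^{2t_K}/\eta_0\le Ce^{3t_K}$. Hence, for $t_k\ge Ct_K$,

$$\|e_k1_{\mathcal E_k}\|_8+\|e_{k+1}1_{\mathcal E_k}\|_8\le C\sqrt{\eta_k}.\tag{12}$$

It follows that $\sum_kE|e_k|^81_{\mathcal E}<\infty$, so $e_k\to0$ almost surely on $\mathcal E$. Markov's inequality gives

$$P(\mathcal E_k\setminus\mathcal E_{k+1})\le C\eta_k^4,\qquad P(\mathcal E_k\setminus\mathcal E)\le C\eta_k^2.\tag{13}$$

*Step 3: Proof of Theorem 2.* For a block (9), write $\sigma=\sigma_{ij}$ and $U=U_{ij}$, and set

$$\Sigma_k=\frac{E[y_ky_k^T1_{\mathcal E_k}]}{\eta_kP(\mathcal E)}.$$

By (12), the last two terms of (8) contribute $O(\eta_k^{5/2})$ to the next second moment. By (12), (13) and Hölder's inequality, replacing $\mathcal E_k$ by $\mathcal E_{k+1}$ or $\mathcal E$ in a second moment also costs $O(\eta_k^{5/2})$. Since $P(\mathcal E)\ge1/2$,

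$$\Sigma_{k+1}=(1+h_k\eta_k)(I-\eta_kJ)\Sigma_k(I-\eta_kJ)^T+\eta_k\sigma^2vv^T+O(\eta_k^{3/2}).$$

The equation $J\Sigma+\Sigma J^T-h\Sigma=\sigma^2vv^T$ has the solution

$$\Sigma_{11}=U,\qquad\Sigma_{12}=\frac{c(g-h)U}{\kappa+g-h},\qquad\Sigma_{22}=\frac{c^2U}{2g-h}\left[\frac{h^2}{2\kappa-h}+\frac{2g(g-h)}{\kappa+g-h}\right].$$

In the weighted coordinates of Step 1, $(1+h_k\eta_k)\|I-\eta_kJ\|^2\le1-\Delta\eta_k$. In those coordinates, therefore,

$$\|\Sigma_{k+1}-\Sigma\|\le(1-\Delta\eta_k)\|\Sigma_k-\Sigma\|+C\eta_k(\sqrt{\eta_k}+h_k-h).$$

Iterating from step $n$ bounds $\|\Sigma_k-\Sigma\|$ by the right side of (6).

The scalar blocks are handled by the same recursion. The limit is $U_{il}$ for $e_{li}$ with $l>p$, and zero for $e_{ii}$. Finally, $e_{ji}$ is the difference of the two coordinates of $y$, so it contributes $\Sigma_{11}-2\Sigma_{12}+\Sigma_{22}$. Summing over column $i$ gives (5). □

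*Step 4: Proof of Theorem 3.* The parameter $m$ enters (5) only through $\kappa$, which increases with $m$. The derivative of the bracket in (5) with respect to $\kappa$ is

$$-2(\gamma-2)\left[\frac{(\gamma-2)h^2}{(2\kappa-h)^2}+\frac{(g-h)(\gamma g-h)}{(\kappa+g-h)^2}\right].\tag{14}$$

For $m>1$ we have $\kappa>2h$ and $g\ge2h$, so $2(g-h)(\kappa-h)>h\kappa$. This is equivalent to

$$\frac{g-h}{\kappa+g-h}>\frac h{2\kappa-h}.$$

Since $\gamma g-h\ge g-h$ and $\gamma-2\ge-1$, the bracket in (14) is positive. The derivative thus has the sign of $2-\gamma$. □

### B. Analysis at the Threshold γ = 2

Assume the hypotheses of Theorem 4. In this subsection, estimates hold as $k\to\infty$, and constants may depend on all parameters.

Write $O_\theta$ for an $\mathcal F_{k+1}$-measurable term $X$ with $\|X1_{\mathcal E_k}\|_r=O(\eta_k^\theta)$ for every $r$. Write $M_\theta$ if it also has conditional mean zero. Gaussian data have all moments, so Step 2 above applies with every even $r$. Thus $e=O_{1/2}$, and $P(\mathcal E_k\setminus\mathcal E)$ is smaller than every power of $\eta_k$. Changes of indicator are therefore negligible.

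**Lemma 1:** *Let $J$ be a fixed linear map whose eigenvalues are real and at least $g_*$. Suppose that $X=O_{1/2}$ is adapted and*

$$X^+=X-\eta(J+O_{1/2}+M_0)X+O_{5/2}+M_2.$$

*Then $X=O_{3/2}$.*

*Proof:* Suppose that $X=O_{\theta-1/2}$, where $\theta\in\{1,3/2\}$. Then $X^+=(I-\eta J)X+O_{\theta+1}+M_{\theta+1/2}$. Choose $\theta h<a'<a<g_*$, and a Euclidean norm in which $\|I-\eta J\|\le1-a\eta$ for small $\eta$. By (11), $f_k=\|X_k1_{\mathcal E_k}\|_r$ satisfies

$$f_{k+1}^2\le\big((1-a\eta)f_k+O(\eta^{\theta+1})\big)^2+O(\eta^{2\theta+1})\le(1-2a'\eta)f_k^2+O(\eta^{2\theta+1}).$$

Since $(\eta_k/\eta_{k+1})^{2\theta}=1+(2\theta h+o(1))\eta_k$, we obtain $f_k=O(\eta_k^\theta)$. Apply this with $\theta=1$ and then with $\theta=3/2$. □

**Lemma 2:** *Let $u=e_{li}$ with $l>i$, and let $g,\xi,\sigma,U$ belong to this pair of indices. Suppose that the adapted scalar $X=O_{3/2}$ satisfies*

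$$X^+=(1-a\eta)X+\eta^2\Pi+O_3+M_{5/2},$$

*where $a\ge g_*$ and $\Pi=O_0$. Suppose also that, for deterministic $c_k\to c$,*

$$E[\Pi\mid\mathcal F_k]=-c_kgu+O_1,\qquad E[\Pi\xi\mid\mathcal F_k]=c_k\sigma^2+O_{1/2}.\tag{15}$$

*Then $\eta_k^{-2}E[uX\mid\mathcal E]\to c(g-h)U/(a+g-2h)$.*

*Proof:* By (8), $u^+=(1-g\eta)u+\eta\xi+O_2+M_{3/2}$. Multiply the two recursions and use $E[u^2\mid\mathcal E]=\eta(U+o(1))$. For $f_k=E[uX1_{\mathcal E_k}]/P(\mathcal E)$, this gives

$$f_{k+1}=(1-(a+g)\eta)f_k+\eta^3\big(c(\sigma^2-gU)+o(1)\big).$$

Now divide by $\eta_{k+1}^2$, and use $\sigma^2-gU=(g-h)U$ and $a+g>2h$. □

*Step 1: Removal of the norm bias.* Put $N_i=\lambda_i(\operatorname{tr}A-\lambda_i)$. For each algorithm, define deterministic numbers $b_i\ge0$, starting at zero, by

$$b_i^+=(1-2m\lambda_i\eta)b_i+\eta^2N_i.$$

Dividing by $\eta_{k+1}$ shows that

$$\tilde\beta_i:=b_i/\eta\ \longrightarrow\ \beta_i(m):=\frac{N_i}{2m\lambda_i-h}.$$

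Let $\hat w_i=w_i/\sqrt{1+b_i}$, $\hat e=\hat W-\Phi_p$ and $G=\hat W^T\hat W-I$. Both $\hat e$ and $G$ are $O_{1/2}$. Let $x$ be the current sample, with coordinates $x_l$, and now put $y=\hat W^Tx$. We have

$$\sqrt{(1+b_i)/(1+b_i^+)}=1+\eta^2(m\lambda_i\tilde\beta_i-N_i/2)+O(\eta^3).$$

Substitution in (4) gives

$$\hat W^+=\hat W+\eta H^m(\hat W,A_k)+\eta^2\Omega+O_3+O_2|G|,\tag{16}$$

where the columns of $\Omega$ are

$$\Omega_i=\big(m\lambda_i\tilde\beta_i-\tfrac12N_i-\tilde\beta_iy_i^2\big)\hat w_i-2\sum_{j<i}\tilde\beta_jy_jy_i\hat w_j-\mu\tilde\beta_iy_ix.\tag{17}$$

*Step 2: The deviation from orthonormality.* For symmetric $S$, we have $\mathrm{UT}_2[S]+\mathrm{UT}_2[S]^T=2S$. With $S=yy^T$, (16) therefore yields

$$G^+=G-\eta\mathcal L_SG+\eta^2\Pi+O_3+O_2|G|.$$

Here $\mathcal L_SG$ is the sum of $G\,\mathrm{UT}_2[S]+\mu S\,\mathrm{UT}_2[G]$ and its transpose. The matrix $\Pi$ is $H^TH+\hat W^T\Omega+\Omega^T\hat W$, with terms of size $O_0|G|$ dropped. Up to such terms, $H_i=y_i(x-y_i\hat w_i-2\sum_{j<i}y_j\hat w_j)$. Hence

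$$\Pi_{ii}=y_i^2(|x|^2-y_i^2)-N_i-2m\tilde\beta_i(y_i^2-\lambda_i),$$

and, for $j<i$,

$$\Pi_{ji}=y_jy_i\Theta,\qquad\Theta=|x|^2-y_j^2-y_i^2-2\sum_{j<l<i}y_l^2-2\tilde\beta_j-\mu(\tilde\beta_i+\tilde\beta_j).$$

All these entries have mean zero at $\hat e=0$, so $\Pi=O_{1/2}+M_0$. Also $S=\operatorname{diag}(\lambda_1,\dots,\lambda_p)+O_{1/2}+M_0$. At this diagonal matrix, $\mathcal L_S$ multiplies $G_{ii}$ by $2m\lambda_i$ and $G_{ji}$ by $\kappa_{ij}$. Lemma 1 gives $G=O_{3/2}$. In particular,

$$\hat e_{ij}+\hat e_{ji}=G_{ji}-\hat e_i^T\hat e_j=O_1\qquad(j\le i),\tag{18}$$

where $\hat e_i$ is column $i$ of $\hat e$.

We next check (15) for $\Pi_{ji}$, with $u=e_{ij}$ and $\xi=x_ix_j$. At $\hat e=0$, the factor $\Theta$ is independent of $x_i$ and $x_j$, and its mean is

$$c_k=T_{ji}-2\tilde\beta_j-\mu(\tilde\beta_i+\tilde\beta_j),\qquad T_{ji}=\operatorname{tr}A-\lambda_i-\lambda_j-2\sum_{j<l<i}\lambda_l.$$

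This gives the second condition in (15). For the first, expand $y_i=x_i+\sum_l\hat e_{li}x_l$ and discard odd Gaussian moments:

$$E[\Pi_{ji}\mid\mathcal F_k]=c_k(\lambda_j\hat e_{ji}+\lambda_i\hat e_{ij})-2\lambda_i\lambda_j(\hat e_{ij}+\hat e_{ji})+O_1.$$

By (18), this equals $-c_kg_{ij}u+O_1$. Since $\kappa_{ij}+g_{ij}=2m\lambda_j$, Lemma 2 gives

$$\frac{2E[e_{ij}G_{ji}\mid\mathcal E]}{\eta^2}\to(g_{ij}-h)U_{ij}\,\frac{T_{ji}-(2+\mu)\beta_j(m)-\mu\beta_i(m)}{m\lambda_j-h}.\tag{19}$$

*Step 3: The difference of the two runs.* Let unprimed quantities refer to algorithm (1) and primed ones to algorithm (2). In particular, $\beta_i=\beta_i(1)$ and $\beta_i'=\beta_i(2)$. By (3) and (16), $D=\hat W-\hat W'$ satisfies

$$D^+=D-\eta(\Gamma+O_{1/2}+M_0)D+\eta A_k\hat W'\mathrm{UT}_2[G']+\eta^2(\Omega-\Omega')+O_3.$$

The term containing $G'$ is $O_{5/2}$. By (17), $E[\Omega_i\mid\mathcal F_k]=-\frac12N_i\phi_i+O_{1/2}$ for both algorithms, so $\Omega-\Omega'=O_{1/2}+M_0$. Lemma 1 gives $D=O_{3/2}$. In particular, the off-diagonal entries of $e,e',\hat e,\hat e'$ agree up to $O_{3/2}$.

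Fix $l>i$. The $(l,i)$ entry of $A\Phi_p\mathrm{UT}_2[G']$ vanishes, so

$$D_{li}^+=(1-g_{il}\eta)D_{li}+\eta^2(\Omega_{li}-\Omega'_{li})+O_3+M_{5/2}.$$

For either algorithm, (17) gives

$$\Omega_{li}=-\mu\tilde\beta_i\xi_{li}+O_{1/2},\qquad E[\Omega_{li}\mid\mathcal F_k]=(\mu\tilde\beta_ig_{il}-N_i/2)e_{li}+O_1.$$

Thus $\Omega_{li}-\Omega'_{li}$ satisfies (15) with $c=\beta_i'$. Lemma 2 yields

$$2\eta^{-2}E[e_{li}D_{li}\mid\mathcal E]\to\beta_i'U_{il}.\tag{20}$$

*Step 4: Proof of Theorem 4.* By (18), $\hat e_{ii}=O_1$. For $j<i$, (18) also gives

$$\hat e_{ji}=-e_{ij}+O_1,\qquad D_{ji}=-D_{ij}+G_{ji}-G_{ji}'+O_2.$$

Since $|\hat e_i|^2-|\hat e'_i|^2=2\hat e_i^TD_i+O_3$, it follows that

$$|\hat e_i|^2-|\hat e'_i|^2=2\sum_{l>i}e_{li}D_{li}+2\sum_{j<i}e_{ij}(D_{ij}-G_{ji}+G_{ji}')+O_{5/2}.\tag{21}$$

To undo the scaling, put $r=\sqrt{1+b_i}$. Then

$$|w_i-\phi_i|^2=r|\hat e_i|^2+(r-1)^2+(r^2-r)G_{ii}=(1+\tfrac12b_i)|\hat e_i|^2+\tfrac14b_i^2+O_{5/2}.$$

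Combining this with (19)–(21) and $V_i(m,2)=\sum_{l\ne i}U_{il}$ proves that the limit exists and equals

$$\begin{aligned}B_i={}&\frac{\beta_i^2-\beta_i'^2}4+\sum_{l\ne i}\Big(\frac{\beta_i-\beta_i'}2+\beta'_{\min(i,l)}\Big)U_{il}\\&+\sum_{j<i}(g_{ij}-h)U_{ij}\left[\frac{2\beta_j-T_{ji}}{\lambda_j-h}-\frac{3\beta_j'+\beta_i'-T_{ji}}{2\lambda_j-h}\right].\end{aligned}\tag{22}$$

It remains to bound $B_i$ from below. For every $j$, we have $\beta_j\ge2\beta_j'$ and $2\beta_j\ge\operatorname{tr}A-\lambda_j\ge T_{ji}$. The bracket in (22) is therefore at least

$$\frac{2\beta_j-3\beta_j'-\beta_i'}{2\lambda_j-h}\ge-\frac{\beta_i'}{2\lambda_j-h}.$$

Since $0<g_{ij}-h\le(2\lambda_j-h)/2$, the last sum in (22) is at least $-\frac12\beta_i'\sum_{j<i}U_{ij}$. The first sum offsets this, because $\beta_i-\beta_i'\ge\beta_i'$. Hence

$$B_i\ge\tfrac3{16}\beta_i^2\ge\tfrac3{64}(\operatorname{tr}A-\lambda_i)^2.\qquad\square$$

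## IV. Convergence from a Random Start (ODE Analysis)

We now prove the probability bound in Theorem 1. We fix the data and show that the starting points which linger near a wrong equilibrium have small volume. The idea of bounding such a set by comparing two trajectories comes from Jin *et al.* [14]. Pathwise saddle avoidance without noise excitation is studied in [15]. A logistic inequality like (25) is used for $p=m=1$ in [7].

*Step 1: Reduction to deterministic maps.* Let $\tau=1/C$ be a small number, to be chosen last. By enlarging $C_0$, we may assume $\eta_0\le\tau$. Divide the steps into consecutive blocks $I_n$ with $\tau_n=\sum_{I_n}\eta_k\in[\tau,2\tau]$. Call a block *regular* if

$$\sum_{I_n}\eta_k\|A_k\|\le3\tau,\qquad\Big\|\sum_{I_n}\eta_k(A_k-A)\Big\|\le\tau^2.\tag{23}$$

By Chebyshev's inequality for martingale sums, all blocks are regular except with probability $(\tau^{-2}+d\tau^{-4})\varepsilon$. Fix such data.

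Define $R_i^2=2+L(1+\gamma\sum_{j<i}R_j^2)$ and $R=\max(L,R_p)$. On matrices with columns of norm at most $2R$, the map $H^m(\cdot,B)$ and its first two derivatives are $O(\|B\|)$. In this section, the constants in $O(\cdot)$ do not depend on $\tau$ or on the other auxiliary parameters chosen below.

Suppose that a block starts with columns of norm at most $R$. By the first condition in (23), the iterate moves by $O(\tau)$ within the block, and its derivative with respect to the starting point is $I+O(\tau)$. Since $H^m$ is linear in $B$, the second condition shows that the block map is

$$W\mapsto W+\tau_nH^m(W,A)+O(\tau^2),\tag{24}$$

where the derivative of the remainder is also $O(\tau^2)$.

Column $i$ depends only on columns $1,\dots,i$. With the earlier columns fixed, its block map is injective on the ball of radius $R$, and multiplies volumes by at least $e^{-C\tau_n}$.

Until the last step we look only at block boundaries. We repeatedly use an elementary fact. Suppose that a sequence has increments of size at most $a$, and decreases at a fixed positive rate whenever it exceeds a level $z$. Then it reaches that level within the corresponding time, and afterwards stays below $z+a$.

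*Step 2: Boundedness.* Put $w=w_i$ and $q=w^TAw\ge\Delta|w|^2$. Suppose that $|w|\ge1$ and that $|w_j|\le R_j$ for $j<i$. Then (4) gives

$$w^TH_i^m(W,A)=m\Big[q(1-|w|^2)-\gamma\sum_{j<i}(w^Tw_j)(w_j^TAw)\Big]\le m|w|^2\Big[\Delta(1-|w|^2)+\gamma\sum_{j<i}R_j^2\Big].$$

This is at most $-1$ when $|w|^2\ge R_i^2-1$. By (24) and induction over the blocks, $|w_i|\le R_i$ always holds.

*Step 3: The motion of one column.* Steps 3 and 4 prove the following claim.

> Given $\rho_i=1/C$, there is $\rho_{i-1}=1/C\le\rho_i$ with the following property for all small enough $\tau$. Suppose that each column $j<i$ stays within $\rho_{i-1}$ of $\pm\phi_j$ after a given time $T\ge1$. Then column $i$ stays within $\rho_i$ of $\pm\phi_i$ after time $CT$, except for a set of its starting values of probability at most $2e^{-2T}$.

We use parameters $\Lambda^{-1}\gg s\gg s_0\gg\zeta$, where $\zeta=\rho_{i-1}+\tau$ and $3s\le\rho_i^2$. They are chosen in this order, each of the size of a sufficiently high power of $1/L$.

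Let $z_l$ be the coordinates of $w$, and put

$$\chi=|w|^2-1,\qquad\nu=1-\mu\chi,\qquad a=\sum_{l<i}z_l^2,\qquad b=\sum_{l\ge i}z_l^2.$$

After time $T$, the block map is $w\mapsto w+\tau_n(F(w)+f_n(w))$. Here $f_n$ and its derivative are $O(\zeta)$, and

$$F_l(w)=(\theta_l-q)z_l,\qquad\theta_l=(\nu-m\gamma1_{l<i})\lambda_l.$$

A dot denotes differentiation along $F$. A quadratic function $\psi$ with bounded coefficients changes over a block by $\tau_n(\dot\psi+O(\zeta))$, and the error term is $O(\zeta)$-Lipschitz.

Since $\nu\le m$, we have $\theta_l\le0$ for $l<i$. Direct calculation gives

$$\dot\chi=-2mq\chi-2m\gamma\sum_{l<i}\lambda_lz_l^2,\qquad\dot a\le-2\Delta a^2.$$

After a further time $C$, therefore, $\chi\le s_0$ and $a\le s_0$ hold permanently. We assume these two inequalities from now on. They imply $\nu\ge1/2$ and $b\le1+s_0$.

Put $q_+=\sum_{l\ge i}\lambda_lz_l^2$. Then

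$$\nu-b=m(1-b)-\mu a,\qquad q\le q_++s_0,\qquad\Delta b\le q_+\le\lambda_ib-\Delta(b-z_i^2).$$

Substituting in $\theta_i-q=\nu\lambda_i-q$ and $\dot b=2(\nu q_+-qb)$ gives

$$\theta_i-q\ge\Delta(1-z_i^2)-O(s_0),\qquad\dot\psi\ge2\psi\big(\Delta(1-\psi)-O(s_0)\big)\quad\text{for }\psi\in\{b,z_i^2\}.\tag{25}$$

Once either of these two functions exceeds $s$, it therefore exceeds $1-s$ within time $C$, and remains above $1-s$. If $z_i^2\ge1-s$, then $\min_\pm|w\mp\phi_i|^2\le3s\le\rho_i^2$. It remains to bound the time spent in the two regions

$$\mathcal R_1=\{b\le s\},\qquad\mathcal R_2=\{b\ge1-s,\ z_i^2\le s\},$$

each taken within $\{\chi\le s_0,\ a\le s_0\}$.

*Step 4: Few starting points linger.* Consider two trajectories of column $i$ with the same data and the same earlier columns. Suppose that both stay in the same one of these regions from time $T'$ to time $T'+t$.

Write $[f]$ for the difference of the two values of a function $f$, and $\bar f$ for their average. Then $[fg]=\bar f[g]+\bar g[f]$, which gives

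$$[F_l]=(\bar\theta_l-\bar q)[z_l]-\bar z_l(\mu\lambda_l[\chi]+[q]),\qquad[\chi]=2\bar w^T[w],\qquad[q]=2\bar w^TA[w].\tag{26}$$

In both regions, $\bar z_l=O(\sqrt s)$ for $l\le i$. Moreover, $\bar w=O(\sqrt s)$ in $\mathcal R_1$, and $|\bar\chi|\le s$ in $\mathcal R_2$. In either case,

$$\sum_{l\ne i}\bar z_l[z_l]=\tfrac12[\chi]+O(\sqrt s)|[w]|,\qquad[\dot\chi]=-2m\bar q[\chi]+O(\sqrt s)|[w]|.\tag{27}$$

Let $\omega=\bar\theta_i-\bar q$. By (25), $\omega\ge\Delta/2$. Since $\nu\ge1/2$, the number $-m\bar q$ and all the numbers $\bar\theta_l-\bar q$ with $l\ne i$ are at most $\omega-\Delta/2$. Define

$$X=[z_i]^2,\qquad Y=\sum_{l\ne i}[z_l]^2+\Lambda[\chi]^2.$$

Use (26), (27) and the bound $|[\chi]|\,|[w]|\le\Lambda^{-1/2}(X+Y)$. Over one block, they give

$$\begin{aligned}X^+&\ge X+\tau_n\big(2\omega X-\vartheta(X+Y)\big),\\Y^+&\le Y+\tau_n\big((2\omega-\Delta)Y+\vartheta(X+Y)\big),\end{aligned}$$

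where $\vartheta=O(\Lambda^{-1/2}+\Lambda\sqrt s+\Lambda\zeta)$. Our choice of parameters makes $\vartheta\le\Delta/8$. Consequently,

$$Y\le X\quad\Longrightarrow\quad Y^+\le X^+\ \text{ and }\ X^+\ge e^{\Delta\tau_n/2}X.$$

Suppose that $[w]$ is parallel to $\phi_i$ at time $T'$. Then $Y=4\Lambda\bar z_i^2X\le X$ at that time. At time $T'+t$ we have $X\le4s\le1$. The separation at time $T'$ was therefore at most $e^{-\Delta t/4}$.

By Fubini's theorem, the positions at time $T'$ that remain in the region for time $t$ have volume at most $4^de^{-\Delta t/4}$. Pull this set back to time zero using the injectivity and the volume bound of Step 1. The initial density is at most $d^{d/2}\le e^C$. The corresponding starting values thus have probability at most

$$\exp(CT'-\Delta t/4).$$

For $T'\ge T$, this is at most $e^{-2T}$ when $t$ is a suitable multiple $CT'$.

Apply this first to $\mathcal R_1$, at a deterministic time $T'=T+O(C)$. Outside the exceptional set, $b\ge1-s$ holds permanently after time $CT$. Then apply it to $\mathcal R_2$ from that time. This proves the claim.

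*Step 5: Conclusion.* Set $\rho_p=\rho/2$, choose $\rho_{p-1},\rho_{p-2},\dots$ by the claim, and then choose $\tau$. Apply the claim for $i=1,\dots,p$, starting from $T=\log(1/\eta_0)$. At each stage, condition on the data and the earlier columns, as (A4) permits.

The exceptional starting values have total probability at most $2p|\mathcal M|\eta_0^2\le C\varepsilon$. The total time is at most $C\log(1/\eta_0)$. Within a block the columns move by $O(\tau)\le\rho/2$, so they stay within $\rho$ of their targets at every later step, and their signs cannot change. This proves Theorem 1. □

*Proof of Corollary 2:* The first condition in (23) now always holds, and it is all that injectivity and the volume bound require. The assumed bound on the iterates replaces Step 2. Steps 3–5 can therefore start at any large time $T$, and need regularity only for blocks after that time. By the Azuma–Hoeffding inequality, applied entrywise, a block starting at step $l$ is irregular with probability at most $2d^2e^{-1/(C\eta_l)}$.

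Given a large $k$, choose $T$, $t_K$ and $t_n$ to be, up to rounding, fixed fractions of $t_k$ with $CT\le t_K$ and $Ct_K\le t_n\le t_k/2$. Since $t_k$ grows like $k^{1-\alpha}$, the probability $P(\mathcal E^c)$ decays faster than every power of $k$. The errors are bounded, and (6) is uniform in $K$. The unconditional limit follows. □

## V. Concluding Remarks

For Gaussian data and $2h\le g_*$, the additional computation in Xu's rule buys accuracy for the minor eigenvectors exactly when $\gamma\ge2$. For $\gamma>2$, every rule (3) with $m>2$ improves on Xu's rule at the same cost. When $h=0$, formula (7) shows that Sanger's original choice $m=\gamma=1$ has the smallest AMSE in the whole family.

For $\alpha<1$, formula (7) also confirms the monotonicity in $\gamma$ and $\delta$ claimed in [1, Theorem 2]. For $\alpha=1$ the monotonicity in $\gamma$ can fail. If $d=p=2$ and $h=g_{12}\le\lambda_2$, then (5) is minimized at $\gamma=2$.

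Table I of [1] was computed at $\gamma=2$, and its differences are all below four percent and all in favor of (2). This agrees qualitatively with Theorem 4. It is not a test of the theorem, since those experiments reuse a fixed sample.

Two limitations remain. The exponent in our polynomial bounds grows with $p$, and the dependence on $d$ and $1/\lambda_d$ is much worse than what is known for the orthonormalized iteration [8], [9]. Also, the second-order comparison is proved only for Gaussian data.

## References

[1] C. Chatterjee, V. P. Roychowdhury, and E. K. P. Chong, "On relative convergence properties of principal component analysis algorithms," *IEEE Trans. Neural Networks*, vol. 9, 1998.

[2] E. Oja and J. Karhunen, "On stochastic approximation of the eigenvectors and eigenvalues of the expectation of a random matrix," *J. Math. Anal. Appl.*, vol. 106, pp. 69–84, 1985.

[3] T. D. Sanger, "Optimal unsupervised learning in a single-layer linear feedforward neural network," *Neural Networks*, vol. 2, pp. 459–473, 1989.

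[4] E. Oja, "Principal components, minor components, and linear neural networks," *Neural Networks*, vol. 5, pp. 927–935, 1992.

[5] L. Xu, "Least mean square error reconstruction principle for self-organizing neural-nets," *Neural Networks*, vol. 6, pp. 627–648, 1993.

[6] J.-P. Delmas and F. Alberge, "Asymptotic performance analysis of subspace adaptive algorithms introduced in the neural network literature," *IEEE Trans. Signal Processing*, vol. 46, 1998.

[7] C.-N. Chou and M. B. Wang, "ODE-inspired analysis for the biological version of Oja's rule in solving streaming PCA," in *Proc. COLT*, 2020.

[8] Z. Allen-Zhu and Y. Li, "First efficient convergence for streaming k-PCA: A global, gap-free, and near-optimal rate," in *Proc. FOCS*, 2017.

[9] D. Huang, J. Niles-Weed, and R. Ward, "Streaming k-PCA: Efficient guarantees for Oja's algorithm, beyond rank-one updates," in *Proc. COLT*, 2021.

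[10] H. Xu and H. Li, "Inference and uncertainty quantification for streaming r-PCA," arXiv:2608.18374, 2026.

[11] T. Pham, A. Rinaldo, and P. Sarkar, "Streaming PCA: Averaging from a geometric perspective," arXiv:2609.23332, 2026.

[12] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*. New York: Springer-Verlag, 1990.

[13] M. Pelletier, "Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing," *Ann. Appl. Probab.*, vol. 8, 1998.

[14] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan, "How to escape saddle points efficiently," in *Proc. ICML*, 2017.

[15] J. Qiu, B. Ma, A. Milzarek, and J. Zhang, "Stochastic saddle avoidance beyond unit excitation and smoothness: A pathwise Lyapunov–Perron framework," arXiv:2608.03001, 2026.
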